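# The Price of Approximation-Free Control of Euler-Lagrangian Systems under State, Input, and Temporal Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation-free controllers for Euler-Lagrangian (EL) systems come with sufficient feasibility conditions, which do not reveal how much is lost by not knowing the model. This study determines that loss for rest-to-rest motion of fully actuated systems with at least two degrees of freedom. Controllers are deterministic, and guarantees hold in the worst case over the usual norm bounds on the dynamics.

First, under any positive disturbance bound, no controller that reads only the state can guarantee an average speed above an explicit limit set by the Coriolis bound. When the weakest direction of actuation is orthogonal to the displacement, as for ball-shaped input sets, a continuous saturated feedback attains the limit up to a delay independent of the distance. Second, the optimal settling time is determined for controllers that know the inertia matrix within a given radius of the visited path. This result holds up to factors depending only on the inertia ratio and the proportions of the constraints.

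For a ball-shaped input set, a positive disturbance bound, and no friction or state constraints, the price of approximation-free control is a factor $\frac12\sqrt{\overline C L/\overline M}$ in time, up to an additive error of at most $\sqrt2$. Here $L$ is the distance, and $\overline C,\overline M$ are the Coriolis and inertia bounds.

## 1 Introduction

A manipulator often has to reach a target by a deadline, within its joint and torque limits, and without a reliable model. Kashyap, Jagtap, and Keshavan [1] study these state, input, and temporal (SIT) constraints together. They propose an approximation-free controller, with estimates of the required control authority and of the viable initial conditions. Their estimate of the authority contains the term $\overline C\nu^2$, where $\nu$ bounds the speed.

This term has no counterpart when the model is known. The system can then move along a geodesic of the inertia metric, where Coriolis forces require no input. One might therefore expect a better analysis, or a controller that learns while moving, to remove it. Learning feasibility conditions for unknown models is listed as future work in [1].

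This study shows that, when only norm bounds are known beforehand, the term cannot be removed. It also determines how much of the model must be known to reduce it. Table 1 places the results among related studies.

**Table 1.** Qualitative comparison with related studies.

| Study | Setting | Type of result |
|---|---|---|
| [1]–[3] | Unknown EL systems, bounded inputs | Sufficient conditions for particular controllers |
| [8] | Classes of EL systems, bounded inputs | Exact controllability criteria, without a deadline |
| [10], [11] | Prescribed-time control | Limits due to noise or bounded gains |
| [13], [14] | Known vehicle, unknown obstacles | Speed limits and planning benchmarks |
| This study | Unknown EL systems, SIT constraints | Minimax time as a function of model knowledge |

### 1.1 Background

Funnel control [4] and prescribed performance control [5] enforce error bounds without identifying the plant. With saturated inputs, one either imposes a feasibility inequality [6] or relaxes the error bound [7]. For EL systems, the studies [1]–[3] give inequalities in which Coriolis forces are dominated by their worst-case magnitude. Earlier, Pyatnitskii [8] characterized controllability of whole classes of EL systems under bounded inputs, and Anan'evskii [9] constructed bounded finite-time feedback for an unknown inertia matrix.

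Existing converse results address other obstructions. These include measurement noise [10], finite gain budgets [11], and large Lipschitz uncertainty in discrete time [12]. Speed limits in navigation [13], [14] come from obstacles, which are absent here.

Several ideas below are borrowed:

- Time-based generators with zero initial tracking error are used as in [1], and the tracking analysis uses the error variable of Slotine and Li [16].
- Inertia geodesics as fast paths go back to Shin and McKay [15].
- The comparison system in the first lower bound contains a Gaussian thermostat force [17].
- Its realization uses small functions with a prescribed gradient on a thin set, in the spirit of [18].
- The second lower bound is a resisting-oracle argument [19], using guides modeled on optical fibres.

### 1.2 Contributions

All results concern rest-to-rest motion, deterministic policies, and the plant class of Section 2.

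1. A necessary condition on the control authority is proved for every approximation-free policy, under any positive disturbance bound. It applies however narrow the interval of possible inertias is. If the weakest direction of actuation is orthogonal to the displacement, it determines the minimax time up to an additive constant (Theorem 1).
2. The minimax time is determined when the inertia matrix is revealed within a radius $\rho$ of the visited path, for every $\rho\in[0,\infty]$. The bounds match up to factors depending on the inertia ratio and the proportions of the constraints, but not on the dimension (Theorem 2).
3. The upper bounds are attained by one saturated feedback with two reference generators (Theorem 3). For ball-shaped inputs without friction or state constraints, the loss relative to a known model is computed (Corollary 1).

To the best of my knowledge, these are the first settling-time lower bounds for EL systems that separate approximation-free from model-based control.

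Section 2 formulates the problem, and Section 3 states the feasibility results. Section 4 gives the controller and proves the upper bounds. Section 5 discusses the consequences, and Section 6 concludes. The lower bounds are proved in the Appendix.

## 2 Problem Formulation

### 2.1 Preliminaries

*Notations.* Norms are Euclidean or induced, and $I$ is the identity matrix. For a $C^1$ field $H$ of symmetric matrices on $\mathbb R^n$, define
$$\Gamma_H(q,v)=(\partial_vH)(q)\,v-\tfrac12\nabla_q\big(v^\top H(q)v\big).$$
This expression is linear in $H$ and quadratic in $v$. For a scalar function $f$, the product rule gives
$$\|\Gamma_{fH}(q,v)-f(q)\Gamma_H(q,v)\|\le\tfrac32\|\nabla f(q)\|\,\|H(q)\|\,\|v\|^2.\tag{1}$$

The Coriolis matrix of an inertia matrix $M$ is taken in Christoffel form. Thus $C(q,v)z$ is the symmetric bilinear map with $C(q,v)v=\Gamma_M(q,v)$. By polarization, the bounds $\|C(q,v)\|\le\overline C\|v\|$ and $\|\Gamma_M(q,v)\|\le\overline C\|v\|^2$, each for all $v$, are equivalent.

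### 2.2 Problem Statement

Let $n\ge2$, and consider
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u,\tag{2}$$
where $M,G,F$ are smooth on $\mathbb R^n$ and $d$ is measurable. Fix constants $0<\underline M<\overline M$, $\overline C>0$, and $\overline G,\overline F,\overline d\ge0$. Put $\kappa=\overline M/\underline M$. A plant $P=(M,G,F,d)$ is *admissible* if it has the following properties, which are those assumed in [1].

**Property 1.** $\dot M-2C$ is skew-symmetric. This is automatic for the Christoffel form.

**Property 2.** $\underline MI\le M(q)\le\overline MI$.

**Property 3.** $\|C(q,v)\|\le\overline C\|v\|$, $\|G(q)\|\le\overline G$, $\|F(v)\|\le\overline F\|v\|$, and $\|d(t)\|\le\overline d$.

By the energy balance, admissible plants have no finite escape time under bounded inputs.

The constraints are $q\in\mathcal Q$, $\dot q\in\mathcal V$, and $u\in\mathcal U$. These sets are closed and convex, and $\mathcal U$ is compact. Asymmetric boxes are included, and $\mathcal Q$ or $\mathcal V$ may equal $\mathbb R^n$. The system starts at $(q_0,0)$, and the target is $q^*=q_0+Le$, with $L>0$ and $\|e\|=1$.

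**Assumption 1.** The points $q_0,q^*$ are interior to $\mathcal Q$, and $0$ is interior to $\mathcal V$ and $\mathcal U$.

The following quantities describe the constraints. Those attached to $\mathcal Q$ and $\mathcal V$ may be infinite.

- $u^*$ and $\nu$ are the radii of the largest balls about $0$ in $\mathcal U$ and $\mathcal V$.
- $\overline u=\max_{u\in\mathcal U}\|u\|$ and $\nu_e=\sup\{s:se\in\mathcal V\}$.
- $b$ is the smaller of the distances from $q_0$ and $q^*$ to $\partial\mathcal Q$. By convexity, the whole segment between them has clearance at least $b$.

**Assumption 2.** The margin $a=u^*-\overline G-\overline d$ is positive.

A *weakest direction* is a unit vector $w$ with $\langle u,w\rangle\le u^*$ for all $u\in\mathcal U$. One exists, by taking a supporting hyperplane where the inscribed ball touches $\partial\mathcal U$. Fix such a $w$ and put
$$\lambda=\|e-\langle e,w\rangle w\|.$$
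For a ball, $w$ can be chosen with $\lambda=1$. The same holds for a box if a joint with the smallest torque limit has equal initial and target coordinates. If all joints share the smallest limit, one can choose $\lambda^2\ge1-1/n$.

Given $T,\epsilon>0$, the *task* is to satisfy the constraints at all times and to achieve
$$\|(q(t)-q^*,\dot q(t))\|\le\epsilon\qquad\text{for all }t\ge T.\tag{3}$$

**Definition 1.** An *approximation-free policy* is a set $\mathcal A$ of pairs $(q,u)$, called runs, each defined on an interval $[0,t]$. Every run starts at $(q_0,0)$ and has $u\in\mathcal U$.

Only existence of closed-loop solutions is required. Consider any system $M(q)\ddot q+f(q,\dot q)+d(t)=u$ with smooth $M>0$, smooth $f$, bounded measurable $d$, and no finite escape under bounded inputs. For each $t$, the set $\mathcal A$ must contain a solution of this system on $[0,t]$.

The policy *succeeds* if every run that solves an admissible plant meets the task on its interval.

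**Remark 1.** A deterministic controller that reads $(q,\dot q)$ and has closed-loop solutions defines such a policy. Its runs are the pairs for which $u$ is its response to $q$. If its internal variables blow up or reach a barrier, set $u=0$ afterwards. This convention is irrelevant for a controller that works on all admissible plants. Dynamic, sliding-mode, sampled-data, adaptive, and neural controllers are therefore covered. They may use all the constants above.

**Definition 2.** A *policy with preview* $\rho\in[0,\infty]$ assigns to each admissible plant $P$ an input $u_P$ with values in $\mathcal U$, and hence a trajectory $q_P$. It must obey the following rule.

Suppose $P'$ has the same $G,F,d$ as $P$. Suppose also that $M'=M$ on an open set containing all points within distance $\rho$ of $q_P([0,t])$. Then $u_{P'}=u_P$ almost everywhere on $[0,t]$.

The policy *succeeds* if $(q_P,u_P)$ meets the task for every admissible $P$.

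Such a policy may know $G,F,d$ completely. It also knows $M$ exactly near every configuration it has visited, with unlimited memory. The case $\rho=\infty$ is model-based control.

A time $T$ is *attainable* by a class of policies if, for every $\epsilon>0$, some policy in the class succeeds. Let $T_{\rm af}$ and $T_\rho$ be the infima of the attainable times under Definitions 1 and 2.

**Problem 1.** Determine $T_{\rm af}$ and $T_\rho$, and find controllers that attain them.

### 2.3 Time-Based Generators

Two reference trajectories are used. Both start at $(q_0,0)$ and remain at $(q^*,0)$ from time $T$ onward.

*Straight generator.* Define
$$v^*=\max\{v\in(0,\nu_e]:\ \overline Cv^2+\overline Fv\le a\}.\tag{4}$$
For $0<v\le v^*$, put $\tau=\overline Mv/a$ and $T=L/v+2\tau$. On $[0,T]$, set
$$\dot q_r=\vartheta v\,h(t)\,e,\qquad h(t)=1-\exp\big(-\min\{t,T-t\}/\tau\big),\tag{5}$$
where $\vartheta$ is chosen so that $q_r(T)=q^*$. Since $\int_0^Th>T-2\tau=L/v$, we have $\vartheta<1$. Consequently,
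$$\overline M\|\ddot q_r\|+\overline C\|\dot q_r\|^2+\overline F\|\dot q_r\|\le\vartheta a(1-h)+\vartheta ah=\vartheta a<a.\tag{6}$$

*Geodesic generator.* Let $N\ge1$ be an integer with $\sqrt\kappa L/N\le\min\{\rho,b\}$, and put $x_j=q_0+jLe/N$. By the Hopf–Rinow theorem, $x_j$ and $x_{j+1}$ are joined by a minimizing geodesic $\gamma_j:[0,1]\to\mathbb R^n$ of the metric $M$. Comparison with the straight segment gives $\gamma_j'^\top M\gamma_j'\le\overline M(L/N)^2$. Hence
$$\|M\gamma_j'\|\le\overline ML/N,\qquad\|\gamma_j'\|\le\sqrt\kappa L/N.$$

All minimizers thus lie in the closed ball of radius $\sqrt\kappa L/N$ about $x_j$. This ball lies in $\mathcal Q$, and the set of minimizers is determined by $M$ on it. Select the minimizer with lexicographically least initial velocity.

Traverse each geodesic in time $T/N$ as $q_r=\gamma_j(\phi(t))$. Here $\phi$ goes from $0$ to $1$, from rest to rest, with $|\ddot\phi|=4N^2/T^2$ and $|\dot\phi|\le2N/T$. The geodesic equation gives $M\ddot q_r+C\dot q_r=\ddot\phi M\gamma_j'$, so
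$$\|M\ddot q_r+C\dot q_r\|\le\frac{4\overline MLN}{T^2},\qquad\|\dot q_r\|\le\frac{2\sqrt\kappa L}{T}.\tag{7}$$
Neither bound involves $\overline C$.

## 3 Feasibility Analysis

The first lower bound rests on the force
$$g(v)=\|v\|^2w-\langle v,w\rangle v.\tag{8}$$
It does no work, and $\|g(v)\|\le\|v\|^2$. Its component along $w$ equals $\|v-\langle v,w\rangle w\|^2$, so it always loads the weakest direction. Along any one trajectory, it can be imitated by the Coriolis force of an almost constant inertia matrix.

**Lemma 1.** *Let $q:[0,T]\to\mathbb R^n$ be any $C^1$ curve, possibly with self-intersections or retraced arcs. For every $\eta>0$ there is a real-analytic symmetric matrix field $H$ such that*
$$\|H(x)\|\le\eta,\qquad\|\Gamma_H(x,v)\|\le(1+\eta)\|v\|^2\qquad\text{for all }x,v,$$
*and*
$$\|\Gamma_H(q(t),\dot q(t))-g(\dot q(t))\|\le\eta\qquad\text{for all }t\in[0,T].$$

For the proof, see Appendix A.1.

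**Theorem 1.** *Let Assumptions 1–2 hold and let $\overline d>0$. Every time $T$ attainable by approximation-free policies satisfies $L/T\le\nu_e$ and*
$$u^*\ \ge\ \overline G+\overline d+\overline F\,\frac LT+\lambda^2\,\overline C\,\frac{L^2}{T^2}.\tag{9}$$
*Moreover,*
$$\lambda\frac{L}{v^*}\ \le\ T_{\rm af}\ \le\ \frac L{v^*}+\frac{2\overline Mv^*}{a}.\tag{10}$$
*In particular, if $\lambda=1$, then $T_{\rm af}$ exceeds $L/v^*$ by at most $2\overline M/\sqrt{a\overline C}$.*

The lower bounds are proved in Appendix A.2, and the upper bound in Section 4.2.

**Remark 2.** The authority estimate of [1] contains $\overline G+\overline F\nu^+_q+\overline C(\nu_q^+)^2$, where $\nu^+_q$ is the speed bound. For $\lambda=1$, inequality (9) shows that all three terms are necessary, with coefficient one, at the average speed $L/T$. The ratio $\kappa>1$ may be arbitrarily close to one. Thus an accurate nominal inertia matrix does not remove the Coriolis term.

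Here $u^*$ is the inscribed radius of $\mathcal U$, whereas [1] uses the norms of two corners of the input box. No result of [1] is used in the proofs.

The plants behind Theorem 1 may have large second derivatives, and a small disturbance helps to conceal them. The next lemma needs neither feature and applies to much better informed controllers. Put $m=(\underline M\,\overline M)^{1/2}$.

**Lemma 2.** *There are constants $W,A\ge1$ and $A_1,A_2,\dots$, depending only on $\kappa$, with the following property. Let $\rho<\infty$, let $\ell\ge\max\{\rho,Am/\overline C\}$, and let $N\ge1$ be an integer. For every policy with preview $\rho$, there is an admissible plant with*
$$G=F=d=0,\qquad\|D^jM\|\le A_jm\ell^{-j}\quad(j\ge1),$$
*on which $\langle q-q_0,e\rangle$ does not reach $NW\ell$ before time $N\sqrt{m\ell/\overline u}$.*

For the proof, see Appendix A.3.

**Theorem 2.** *Let Assumptions 1–2 hold. Let $K\ge1$ satisfy $\overline u\le Ka$ and $\nu_e\le K\nu$. If $b<\infty$, suppose also that $\mathcal Q$ lies between two parallel hyperplanes at distance $Kb$. For $\rho\in[0,\infty]$, put*
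$$\ell_\rho=\frac{\overline M}{\overline C}+\min\{\rho,b\},\qquad
\Theta_\rho=\frac L\nu+\frac{\overline FL}{a}+\sqrt{\frac{\overline ML}{a}}+L\sqrt{\frac{\overline M}{a\,\ell_\rho}}.\tag{11}$$
*Then*
$$c\,\Theta_\rho\le T_\rho\le6\sqrt\kappa\,\Theta_\rho,$$
*where $c>0$ depends only on $\kappa$ and $K$. The upper bound does not need the conditions involving $K$, and its controller does not use $G$, $F$, or $d$.*

The lower bound is proved in Appendix A.4, and the upper bound in Section 4.2.

**Remark 3.** Model knowledge enters (11) only through $\ell_\rho$. Knowing $M$ exactly within distance $\overline M/\overline C$ of the visited path improves the time by at most a constant factor. Beyond that distance, the last term of (11) decreases like $\rho^{-1/2}$ until $\rho$ reaches the clearance $b$.

Adding finitely many positive bounds on higher derivatives of $M$ only enlarges $\ell$ in Lemma 2. For finite $\rho$, the time still grows at least linearly in $L$.

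## 4 Saturated Control Design

### 4.1 Controller Design

Let $q_r$ be a reference with Lipschitz derivative that starts at $(q_0,0)$. For a gain $k_p>0$ and a width $\varpi>0$, define
$$\tilde q=q-q_r,\qquad\chi=\dot{\tilde q}+k_p\tilde q,\qquad u=-u^*\frac{\chi}{\max\{\|\chi\|,\varpi\}}.\tag{12}$$
This feedback is Lipschitz, takes values in $\mathcal U$, and contains no model terms. For $\varpi=0$, it denotes the relay that may take any value of norm at most $u^*$ when $\chi=0$.

### 4.2 Stability Analysis

**Theorem 3.** *Let Assumptions 1–2 hold and let $a'<a$.*

*(i) Suppose that $\overline M\|\ddot q_r\|+\overline C\|\dot q_r\|^2+\overline F\|\dot q_r\|\le a'$ almost everywhere. For all sufficiently small $\varpi>0$, every admissible plant under (12) satisfies*
$$\|\tilde q\|\le\sqrt\kappa\,\varpi/k_p,\qquad\|\dot{\tilde q}\|\le2\sqrt\kappa\,\varpi\qquad\text{for all }t\ge0.$$

*(ii) Suppose that a given admissible plant satisfies $\|M(q_r)\ddot q_r+C(q_r,\dot q_r)\dot q_r\|+\overline F\|\dot q_r\|\le a'$ almost everywhere. Then $q=q_r$ is its unique closed-loop solution for $\varpi=0$.*

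*Proof.* From (2), $M\dot\chi+C\chi=u-Y$, where
$$Y=M(q)(\ddot q_r-k_p\dot{\tilde q})+C(q,\dot q)(\dot q_r-k_p\tilde q)+G+F+d.$$
For $V=\frac12\chi^\top M\chi$, Property 1 gives $\dot V=\chi^\top(u-Y)$. Hence
$$\dot V\le\|\chi\|\,(\|Y\|-u^*)\qquad\text{whenever }\|\chi\|\ge\varpi.\tag{13}$$
Since $\tilde q(0)=0$, a bound $\|\chi\|\le\delta$ on $[0,t]$ implies $\|\tilde q\|\le\delta/k_p$ and $\|\dot{\tilde q}\|\le2\delta$ there.

(i) As long as $\|\chi\|\le2\sqrt\kappa\varpi$, Properties 2–3 give $\|Y\|\le a'+\overline G+\overline d+O(\varpi)$. The error term is uniform over plants and time, because $\|\dot q_r\|^2\le a/\overline C$. Thus $\|Y\|\le u^*$ for small $\varpi$.

By (13), $\dot V\le0$ whenever $V\ge\frac12\overline M\varpi^2$. As $V(0)=0$, it follows that $\|\chi\|\le\sqrt\kappa\varpi$. The level $2\sqrt\kappa\varpi$ is therefore never reached, which proves (i).

(ii) Along $q=q_r$ we have $\|Y\|\le a'+\overline G+\overline d<u^*$. So $q_r$ is a solution, with $u=Y$. If a solution agrees with $q_r$ up to time $t_1$, continuity gives $\|Y\|\le u^*$ almost everywhere on a short interval after $t_1$. There (13) forces $V=0$, and hence $q=q_r$. This proves uniqueness. ∎

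*Upper bound in Theorem 1.* Use the straight generator. By (6), Theorem 3(i) applies. The pair $(q_r,\dot q_r)$ stays in a compact subset of the interior of $\mathcal Q\times\mathcal V$. A small $\varpi$ therefore enforces the state constraints and (3). The resulting feedback is both approximation-free and a policy with preview $0$, so
$$T_{\rm af},\,T_\rho\le L/v+2\overline Mv/a\qquad(0<v\le v^*).\tag{14}$$
Take $v=v^*$, and note that $v^*\le\sqrt{a/\overline C}$. ∎

*Upper bound in Theorem 2.* From (4), $1/v^*\le1/\nu+\overline F/a+\sqrt{\overline C/a}$. Taking $v=\min\{v^*,\sqrt{aL/(2\overline M)}\}$ in (14) gives
$$T_{\rm af},\,T_\rho\le\frac L\nu+\frac{\overline FL}a+L\sqrt{\frac{\overline C}a}+2\sqrt{\frac{2\overline ML}a}.\tag{15}$$
If $\min\{\rho,b\}\le\overline M/\overline C$, then $\overline C\le2\overline M/\ell_\rho$, and (15) proves the bound.

Otherwise, use the geodesic generator with the relay. Each segment is determined by $M$ within distance $\rho$ of its starting point, so this is a policy with preview $\rho$. By (7) and Theorem 3(ii), it succeeds whenever
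$$\frac{4\overline MLN}{T^2}+\frac{2\sqrt\kappa\,\overline FL}{T}<a,\qquad\frac{2\sqrt\kappa L}T\le\nu.\tag{16}$$
These inequalities hold for
$$T=\max\Big\{2\sqrt\kappa L/\nu,\ 6\sqrt\kappa\,\overline FL/a,\ \sqrt{8\overline MLN/a}\Big\}.$$
In this case $\min\{\rho,b\}\ge\ell_\rho/2$, so we may take $N\le1+2\sqrt\kappa L/\ell_\rho$. Then $T\le6\sqrt\kappa\,\Theta_\rho$. ∎

## 5 Results and Discussion

### 5.1 Comparison With Model-Based Control

**Corollary 1.** *Let $\mathcal U$ be a ball about $0$ and let $\mathcal Q=\mathcal V=\mathbb R^n$. Suppose $\overline F=0$, $\overline d>0$, and $a>0$. Put $\Pi=\overline CL/\overline M$. Then $T_\infty=2\sqrt{\overline ML/a}$, and*
$$\tfrac12\sqrt\Pi\ \le\ \frac{T_{\rm af}}{T_\infty}\ \le\ \tfrac12\sqrt\Pi+\min\{\sqrt2,\ \Pi^{-1/2}\}.\tag{17}$$

For the proof, see Appendix A.5.

One dimensionless number thus measures the worst-case value of a model in this setting. For $\Pi\le1$, approximation-free control loses less than a factor of two. For $\Pi=100$, the factor lies between $5$ and $5.1$.

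### 5.2 The Viable Set

Suppose that $\mathcal U$ and $\mathcal V$ are balls about $0$ and that $\overline d>0$. Consider the interior points of $\mathcal Q$ from which, starting at rest, the deadline $T$ is attainable by approximation-free policies. By (10), this set contains every interior point within distance $v^*T-2\overline M/\overline C$ of $q^*$. It contains no point farther than $v^*T$.

The radius therefore grows only linearly in $T$, even without a velocity limit. In the setting of Corollary 1, the radius with a known model is $aT^2/(4\overline M)$.

### 5.3 Scope

The lower bounds concern the whole class defined by Properties 1–3. They need not hold for a smaller class, such as one with a known finite parametrization from which $M$ can be extrapolated. They also do not cover randomized policies that are allowed to fail with positive probability.

The friction term in (9) uses the fact that Property 3 does not require dissipativity. The Coriolis term is obtained with $F=0$ as well. For $\lambda<1$, the two sides of (10) do not match. Theorem 2 then gives the order of $T_0$, but not its leading constant.

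## 6 Conclusion

This study determines how model knowledge limits rest-to-rest motion of fully actuated EL systems under SIT constraints, for deterministic policies and worst-case plants. When the disturbance bound is positive and the weakest direction of actuation is orthogonal to the displacement, the Coriolis term in approximation-free feasibility conditions is necessary with coefficient one. Under the proportions assumed in Theorem 2, local knowledge of the inertia improves the order of the settling time only if it extends beyond the length $\overline M/\overline C$. Exact constants for general boxes, nonzero initial velocities, and randomized policies remain open.

## Appendix A: Proofs for Lemmas and Theorems

### A.1 Proof for Lemma 1

Fix $\eta\in(0,1)$. It suffices to obtain the conclusions with $\eta$ multiplied by a constant depending only on $\max\|\dot q\|$. Define the compact sets
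$$\mathcal I=\{t:\|\dot q(t)\|^2\ge\eta\},\qquad E=q(\mathcal I).$$

Call a $C^1$ field $H$ *correct at $y$* if
$$\|\Gamma_H(y,\dot q(t))-g(\dot q(t))\|\le\eta\|\dot q(t)\|^2\qquad\text{for all }t\in\mathcal I\text{ with }q(t)=y.$$
Call a point *regular* if it has an open neighborhood $O$ with the following property. For every $\eta'>0$, some $C^1$ field $H$ is correct throughout $O$ and satisfies $\|H\|\le\eta'$ and $\|\Gamma_H(\cdot,v)\|\le(1+\eta)\|v\|^2$ on $\mathbb R^n$. Points outside $E$ are regular, with $H=0$.

**Step 1: only finitely many points are not regular.** Fix $x\in E$. Its preimages in $\mathcal I$ are isolated, so they form a finite set $t_1,\dots,t_J$. Let $r_j$ be the unit tangent at $t_j$, and put $\alpha=\eta/(10J)$.

Choose closed intervals $\mathcal I_j$, each a neighborhood of $t_j$ in $[0,T]$, on which $\dot q\neq0$ and the unit tangent is within $\alpha$ of $r_j$. After shortening them, arcs $q(\mathcal I_j)$ with nonparallel $r_j$ meet only at $x$, since they lie in narrow double cones with vertex $x$. By compactness, $x$ has an open neighborhood $O_x$ such that $t\in\mathcal I$ and $q(t)\in O_x$ imply $t\in\bigcup_j\mathcal I_j$.

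Fix one of these directions $r$, and consider only the arcs with $r_j=\pm r$. Put
$$p=g(r)=w-\langle w,r\rangle r,\qquad z=\langle y,r\rangle,\qquad\xi=\langle y,p\rangle.$$
On each such arc, $|\dot z|\ge(1-\alpha)\|\dot q\|$ and $|\dot\xi|\le\alpha\|\dot q\|$. Hence $\xi=f_j(z)$ on the arc, where $f_j$ is $C^1$ and $|f_j'|\le2\alpha$. Extend $f_j$ to $\mathbb R$ with the same bound.

Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$ and $\int|\psi'|=2$. For $h>0$, define
$$\Phi(z,\xi)=\int_{-\infty}^{\xi}\Big[1-\prod_j\Big(1-\psi\Big(\frac{s-f_j(z)}h\Big)\Big)\Big]ds.$$
Then
$$0\le\Phi\le2Jh,\qquad0\le\Phi_\xi\le1,\qquad|\Phi_z|\le4J\alpha,$$
and $\Phi_\xi=1$ on the chosen arcs.

Set $\varphi(y)=\Phi(\langle y,r\rangle,\langle y,p\rangle)$ and $H=-2\varphi I$. Direct calculation gives
$$\Gamma_H(y,v)=\|v\|^2\nabla\varphi-2\langle\nabla\varphi,v\rangle v,\qquad\|\Gamma_H(y,v)\|=\|\nabla\varphi\|\,\|v\|^2\le(1+\eta)\|v\|^2.$$
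On the chosen arcs, $\nabla\varphi=p+\Phi_zr$, so $\Gamma_H(y,\pm r)=p-\Phi_zr$. This differs from $g(\pm r)$ by at most $4J\alpha$.

The quadratic map $\Gamma_H-g$ has norm at most $3$. Replacing $\pm r$ by the actual unit tangent therefore adds an error of at most $6\alpha$. The total is at most $10J\alpha=\eta$. Also, $\|H\|\to0$ uniformly as $h\to0$.

Now let $x'\in(E\cap O_x)\setminus\{x\}$. All arcs through $x'$ belong to one direction $\pm r$, and the other arcs miss a neighborhood of $x'$. The construction shows that $x'$ is regular. The nonregular points thus lie in the compact set $E$ and have no accumulation point, so they form a finite set $\{x_i\}$.

**Step 2: gluing.** The linear field
$$H_0(y)=\tfrac12(wy^\top+yw^\top)-\langle y,w\rangle I$$
satisfies $\|H_0(y)\|\le2\|y\|$. Substitution in the definition of $\Gamma$ gives $\Gamma_{H_0}(y,v)=g(v)$ for all $y,v$.

Choose smooth cutoffs $\omega_i:\mathbb R^n\to[0,1]$, equal to one near $x_i$ and supported in disjoint balls of radius at most $\eta$ about $x_i$, such that
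$$\|\nabla\omega_i(y)\|\,\|y-x_i\|\le\eta.$$
Functions of $\log\|y-x_i\|$ with slope at most $\eta$ have this property. Put $\omega=\sum_i\omega_i$.

The compact set $E\cap\operatorname{supp}(1-\omega)$ consists of regular points. Cover it by finitely many of their neighborhoods $O_j$. Multiplying a subordinate partition of unity by $1-\omega$ gives smooth functions $\psi_j\ge0$, compactly supported in $O_j$, such that
$$\omega+\sum_j\psi_j\le1,\qquad\text{with equality on }E.$$

With these functions fixed, choose $\eta'\le\eta$ so that $\eta'\sum_j\sup\|\nabla\psi_j\|\le\eta$. Let $H_j$ be the field supplied by regularity on $O_j$ for this $\eta'$. Define
$$H=\sum_i\omega_iH_0(\cdot-x_i)+\sum_j\psi_jH_j.$$
Then $\|H\|\le2\eta$, and (1) gives
$$\Big\|\Gamma_H-\omega g-\sum_j\psi_j\Gamma_{H_j}\Big\|\le\tfrac32(2\eta+\eta)\|v\|^2\le5\eta\|v\|^2.$$
Consequently, $\|\Gamma_H(\cdot,v)\|\le(1+6\eta)\|v\|^2$ everywhere. Along the curve, the error relative to $g$ is at most $6\eta\|\dot q\|^2$ on $\mathcal I$, and at most $(2+6\eta)\eta$ outside $\mathcal I$.

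**Step 3: smoothing.** The field $H$ is $C^1$ with compact support. Convolution with a narrow Gaussian makes it real-analytic and changes it arbitrarily little in $C^1$. It also preserves both global bounds. ∎

### A.2 Proof for the Lower Bounds in Theorem 1

Let $T$ be attainable. Fix $\epsilon>0$ and a successful policy $\mathcal A$. Recall that $m\in(\underline M,\overline M)$, and choose $C'\in(0,\overline C)$ and $d'\in(0,\overline d)$. Consider the comparison system
$$m\ddot q+C'g(\dot q)+\overline F\langle\dot q,e\rangle w+(\overline G+d')w=u.\tag{18}$$
Since $g$ does no work, this system has no finite escape time. Thus $\mathcal A$ contains a run $(q,u)$ solving it on $[0,T]$. Its acceleration is essentially bounded.

Apply Lemma 1 to this curve. Define a plant by
$$M=mI+C'H,\qquad G=\overline Gw,\qquad F(v)=\overline F\langle v,e\rangle w,$$
$$d(t)=d'w+C'\big[g(\dot q)-\Gamma_H(q,\dot q)-H(q)\ddot q\big]\quad\text{on }[0,T],$$
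with $d=0$ afterwards. We have $\|d\|\le d'+C'\eta(1+\|\ddot q\|_\infty)$, after changing $d$ on a null set if necessary. For small $\eta$, the plant is therefore admissible.

By construction, the same run solves (2) for this plant. Hence it meets the task on $[0,T]$.

Take the inner product of (18) with $w$ and integrate:
$$C'\!\int_0^T\!\|\dot q-\langle\dot q,w\rangle w\|^2dt+\overline F\langle q(T)-q_0,e\rangle+m\langle\dot q(T),w\rangle\le(u^*-\overline G-d')T.$$
The Cauchy–Schwarz inequality and (3) yield
$$C'\,\frac{\max\{\lambda L-\epsilon,0\}^2}{T}+\overline F(L-\epsilon)-m\epsilon\le(u^*-\overline G-d')T.$$
Letting $\epsilon\to0$, $C'\to\overline C$, and $d'\to\overline d$ proves (9).

By convexity, $(q(T)-q_0)/T\in\mathcal V$. Letting $\epsilon\to0$ gives $L/T\le\nu_e$. Together with (9), this shows that $v=\lambda L/T$ satisfies $v\le\nu_e$ and $\overline Cv^2+\overline Fv\le a$. Hence $\lambda L/T\le v^*$. ∎

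### A.3 Proof for Lemma 2

The plant is built from parallel slabs. A slow trajectory needs time to cross a slab. A fast one is caught in a guide that turns it sideways, and it needs time to escape.

Use $\ell,m,\overline u$ as the units of length, mass, and force. Then $\rho\le1$, $\|u\|\le1$, and $\overline C\ge A$. The allowed eigenvalues of $M$ form the interval $[\kappa^{-1/2},\kappa^{1/2}]$. Take $q_0=0$ and write $x=\langle q,e\rangle$.

Choose $\delta\in(0,\frac14]$ with $\big(\frac{1+\delta}{1-\delta}\big)^2\le\sqrt\kappa$, and put
$$Z=5/\delta,\qquad R=15/\delta,\qquad W=22/\delta.$$
Fix a smooth function $\zeta$ with $0\le\zeta'\le3$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$.

**Step 1: the structures in one slab.** We describe the slab $0\le x\le W$. The others are translates. Outside the structures below, $M=I$.

The *filter* occupies $0\le x\le2$ and is given by
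$$M=\beta(x)^2I,\qquad\beta(x)=1-\delta\,\zeta(x)\zeta(2-x).$$

A *guide* is specified by a point $p_0$ on the plane $x=2$, a unit vector $e'\perp e$, and an angle $\theta\in[0,\pi/2]$ with $\cos\theta\ge\delta$. Its axis is the curve $\gamma:\mathbb R\to\mathbb R^n$ defined by
$$\gamma(0)=p_0,\qquad\gamma'=\cos\alpha\;e+\sin\alpha\;e',\qquad\alpha(z)=\theta+\Big(\frac\pi2-\theta\Big)\zeta\Big(\frac{z-Z-1}R\Big).$$
Thus $0\le\alpha'\le\delta/3$. Put $\gamma^\perp=-\sin\alpha\,e+\cos\alpha\,e'$. For $y=(y_1,y')$ with $y'\perp e,e'$ and $\|y\|\le3$, define
$$\Psi(z,y)=\gamma(z)+y_1\gamma^\perp(z)+y'.$$
In these coordinates, the Euclidean metric is $(1-\alpha'y_1)^2dz^2+\|dy\|^2$, and $|\alpha'y_1|\le\delta$.

The map $\Psi$ is injective. Indeed, suppose a point $X$ has coordinates $z_1<z_2$. Then $\|\gamma(z_2)-\gamma(z_1)\|\le6$. Since $\langle\gamma',e+e'\rangle\ge1$, we get $z_2-z_1\le6\sqrt2<9$. The function $\langle\gamma(z)-X,\gamma'(z)\rangle$ vanishes at both endpoints. Its derivative between them exceeds $1-12\delta/3\ge0$, a contradiction.

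On the part $z\ge Z$ of the tube, replace the Euclidean metric by $B^2dz^2+\|dy\|^2$, where
$$B=\zeta(\|y\|-2)\,(1-\alpha'y_1)+\big(1-\zeta(\|y\|-2)\big)\big(1-\delta\,\zeta(z-Z)\,\zeta(\|y\|-1)\big).$$
This agrees with the Euclidean metric near $z=Z$ and near $\|y\|=3$. The modified region lies in
$$4=2+\delta Z-3\ \le\ x\ \le\ 2+Z+1+R+3<W.\tag{19}$$
Two parts of the guide will be used:

- In the *mouth*, where $0\le z\le Z+1$ and $\|y\|\le1$, the map $\Psi$ is affine and $B=1$.
- In the *core*, where $z\ge Z+1$ and $\|y\|\le2$, we have $B=1-\delta\zeta(\|y\|-1)$. This is independent of $z$ and equals $1-\delta$ at $\|y\|=2$.

In Cartesian coordinates, the inertia matrix in the guide is
$$M=I+\Big(\frac{B^2}{(1-\alpha'y_1)^2}-1\Big)\gamma'\gamma'^\top.$$
Since $|B-1|\le\delta$, all eigenvalues lie between $\big(\frac{1-\delta}{1+\delta}\big)^2$ and its reciprocal. The same holds in the filter. Property 2 follows, as does $M\ge\frac14I$.

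The field $M$ is built from fixed smooth profiles of two planar coordinates and of $\|y'\|^2$, and $1-\alpha'y_1\ge\frac34$. Hence $\|D^jM\|\le A_j$, with $A_j$ depending only on $\delta$ and $j$. Taking $A=\max\{1,\frac32A_1\}$ ensures Property 3.

**Step 2: choice of the plant.** Let $P_0$ have a filter in each slab $kW\le x\le(k+1)W$, for $0\le k<N$, and no guides.

Given $P_k$, let $\sigma_k$ be the first time its controlled trajectory reaches $x=kW+2$. If it never does, $P_k$ proves the lemma. Otherwise, write
$$\dot q(\sigma_k)=s(\cos\theta\,e+\sin\theta\,e'),\qquad s\ge0,\quad\theta\in[0,\pi/2].$$
If $s>0$ and $\sin\theta\le1-\delta/2$, then $\cos\theta\ge\delta$. In that case, obtain $P_{k+1}$ by adding the guide with data $q(\sigma_k),e',\theta$ to slab $k$. Otherwise, put $P_{k+1}=P_k$.

By (19), this change and all later ones lie in $x\ge kW+4$. The trajectory up to $\sigma_k$ lies in $x\le kW+2$, and $\rho\le1$. By Definition 2 and uniqueness for (2), the final plant $P_N$ has the same input and trajectory as $P_k$ on $[0,\sigma_k]$.

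**Step 3: each slab costs unit time.** For $P_N$, let $t_k$ be the first time at which $x=kW$. Suppose that $t_{k+1}$ is finite and $t_{k+1}-t_k<1$. Write $\sigma=\sigma_k\in(t_k,t_{k+1})$, with $s,\theta,e'$ as above.

Put $S=(\dot q^\top M\dot q)^{1/2}$. Then $\|\dot q\|\le2S$. The energy identity $\frac d{dt}(S^2/2)=\langle\dot q,u\rangle$ gives $|\dot S|\le2$. Since $S(\sigma)=s$, we have $S\le s+2$ on $[t_k,t_{k+1}]$. Crossing the slab therefore requires $W\le2(s+2)$, so
$$s>6/\delta.\tag{20}$$

Let $\sigma'$ be the last time before $\sigma$ at which $x=kW+1$. On $[\sigma',\sigma]$, the trajectory is in the filter. There the transverse momentum $\beta^2\langle\dot q,e'\rangle$ has derivative $\langle u,e'\rangle$. At $\sigma'$, this momentum is at most $(1-\delta)S$. Hence, by (20),
$$s\sin\theta\le(1-\delta)(s+2)+1\le(1-\delta/2)s.$$
A guide was therefore added to this slab.

At time $\sigma$, we have $z=0$, $y=0$, $\dot z=s$, and $\dot y=0$. While the trajectory is in the mouth and beyond the filter, $\ddot q=u$. For less than unit time, this gives
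$$\dot x\ge\delta s-1>0,\qquad\dot z\ge s-1>0,\qquad\|y\|\le\tfrac12.$$
The trajectory can thus leave the mouth only through $z=Z+1$, into the core. It must do so before $t_{k+1}$.

In the mouth and the core, the metric coefficients are independent of $z$. Lagrange's equation for the momentum $p_z=B^2\dot z$ gives
$$|\dot p_z|=|\langle u,\partial_z\Psi\rangle|\le1+\delta\le2.$$
Thus $p_z\ge s-2>0$, and the trajectory cannot leave the core backwards. If it reached $\|y\|=2$ by time $t_{k+1}$, then
$$s-2\le p_z\le BS\le(1-\delta)(s+2).$$
This implies $\delta s\le4$, contrary to (20).

The trajectory is therefore still in the core at time $t_{k+1}$, which contradicts (19). Each slab takes at least unit time, so $t_N\ge N$. The unit of time is $\sqrt{m\ell/\overline u}$, and the lemma follows. ∎

### A.4 Proof for the Lower Bound in Theorem 2

Let $T$ be attainable with preview $\rho$. Throughout, take $G=d=0$ and let $\epsilon\to0$. It suffices to bound $T$ below by a constant multiple of each term in (11).

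Convexity of $\mathcal V$ gives $T\ge L/\nu_e$. For $M=\overline MI$ and $F(v)=\overline Fv$, integrating (2) along $e$ gives $\overline FL\le\overline uT$. For $M=\overline MI$ and $F=0$, integrating twice gives
$$T\ge\sqrt{2\overline ML/\overline u}.\tag{21}$$
As $\nu_e\le K\nu$ and $\overline u\le Ka$, the first three terms are covered. The fourth vanishes if $\rho=b=\infty$. Two cases remain.

*Case 1: $\rho\le b$ and $\rho<\infty$.* Take $\ell=\rho+Am/\overline C\le A\ell_\rho$. If $L\ge2W\ell$, the largest integer $N$ with $NW\ell<L$ satisfies $N\ge L/(2W\ell)$. Lemma 2 then gives
$$T\ge\frac L{2W}\sqrt{\frac m{\overline u\,\ell}}.$$
If $L<2W\ell$, the same inequality follows from (21). Since $m=\overline M/\sqrt\kappa$, this is the required bound.

*Case 2: $b<\rho$.* Let $w'$ be a unit normal to a slab of width $Kb$ containing $\mathcal Q$. Put
$$\mu_1=\min\Big\{2\overline C,\ \frac{\overline M-\underline M}{2Kb}\Big\}\ \ge\ \frac{1-1/\kappa}{2K}\,\frac{\overline M}{\ell_\rho}.$$
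Choose a smooth function $\mu:\mathbb R\to[\underline M,\overline M]$ with $0\le\mu'\le\mu_1$ everywhere and $\mu'=\mu_1$ across the slab. Take $M=\mu(\langle q,w'\rangle)I$ and $F=0$. This plant is admissible, because $\|\Gamma_M(q,v)\|=\frac12\mu'\|v\|^2$.

Along a trajectory in $\mathcal Q$,
$$\frac d{dt}\big(\mu\langle\dot q,w'\rangle\big)=\langle u,w'\rangle+\tfrac12\mu_1\|\dot q\|^2.$$
Integration and the Cauchy–Schwarz inequality give $\mu_1L^2/(2T)\le\overline uT$. Thus $T\ge L\sqrt{\mu_1/(2\overline u)}$, as required. ∎

### A.5 Proof for Corollary 1

Condition (16) with $N=1$ gives $T_\infty\le2\sqrt{\overline ML/a}$. Suppose a smaller $T$ is attainable. Choose $\eta>0$ with $aT^2/(8\overline M)<L/2-2\eta$, and write $x=\langle q-q_0,e\rangle$.

Take $M=\overline MI$, $F=0$, and $G=\overline Gh(x)e$. Here $h$ is smooth with $|h|\le1$, equal to $1$ for $x\le L/2-\eta$ and to $-1$ for $x\ge L/2+\eta$. Let $d=\overline de$ on $[0,T/2]$ and $d=-\overline de$ afterwards.

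On $[0,T/2]$, each of the functions $x(t)$ and $L-x(T-t)$ has second derivative at most $a/\overline M$ as long as its value is at most $L/2-\eta$. Their initial values and derivatives are at most $\epsilon$. For small $\epsilon$, both are therefore below $L/2-\eta$ at time $T/2$. But their values there sum to $L$, a contradiction.

Finally, $\lambda=1$ and $v^*=\sqrt{a/\overline C}$. Dividing (10) and (15) by $T_\infty$ gives (17). ∎

## References

[1] C. S. Kashyap, P. Jagtap, and J. Keshavan, "Tracking control of Euler-Lagrangian systems with prescribed state, input, and temporal constraints," arXiv:2503.01866, 2025.

[2] R. Das and P. Jagtap, "Prescribed performance control of unknown Euler–Lagrange systems under input constraints," arXiv:2507.01426, 2025.

[3] C. S. Kashyap and J. Keshavan, "Derivative-free generalized multivariable super-twisting control for constrained Euler-Lagrange systems," arXiv:2609.34379, 2026.

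[4] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, pp. 471–493, 2002.

[5] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, no. 4, pp. 1217–1226, 2014.

[6] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Linear MIMO systems," *IEEE Transactions on Automatic Control*, vol. 55, no. 2, pp. 532–538, 2010.

[7] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Transactions on Automatic Control*, 2024.

[8] E. S. Pyatnitskii, "Complete controllability criteria for classes of mechanical systems with bounded controls," *Journal of Applied Mathematics and Mechanics*, vol. 60, no. 5, pp. 703–712, 1996.

[9] I. M. Anan'evskii, "The control of a mechanical system with unknown parameters by a bounded force," *Journal of Applied Mathematics and Mechanics*, vol. 61, no. 1, pp. 49–58, 1997.

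[10] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, p. 111284, 2023.

[11] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Transactions on Automatic Control*, vol. 45, no. 12, pp. 2203–2217, 2000.

[13] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," in *IEEE International Conference on Robotics and Automation*, 2012.

[14] L. Janson, T. Hu, and M. Pavone, "Safe motion planning in unknown environments: Optimality benchmarks and tractable policies," arXiv:1804.05804, 2018.

[15] K. G. Shin and N. D. McKay, "Selection of near-minimum time geometric paths for robotic manipulators," *IEEE Transactions on Automatic Control*, vol. 31, no. 6, pp. 501–511, 1986.

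[16] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *International Journal of Robotics Research*, vol. 6, no. 3, pp. 49–59, 1987.

[17] M. P. Wojtkowski, "Weyl manifolds and Gaussian thermostats," arXiv:math/0304461, 2003.

[18] G. Alberti, M. Csörnyei, and D. Preiss, "Differentiability of Lipschitz functions, structure of null sets, and other problems," in *Proceedings of the International Congress of Mathematicians*, 2010.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
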